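# The Exact Leading Constant in the Sample Complexity of Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the optimal action-value function of a discounted Markov decision process (MDP) from a generative model. With $N$ state-action pairs and effective horizon $\beta=1/(1-\gamma)$, it is known that $O(\beta^3N\varepsilon^{-2}\log(N/\delta))$ samples give uniform accuracy $\varepsilon$ with probability $1-\delta$. We determine the leading constant. Over all algorithms, including those that sample adaptively, the minimax sample complexity is
$$\Big(\frac{27}{128}+o(1)\Big)\frac{\beta^3N}{\varepsilon^2}\log\frac N\delta$$
as $N\to\infty$, $\gamma\to1$ and $\varepsilon/\beta\to0$. The three limits may be taken at any relative rates, and the result is uniform in $\delta\le1/2$. We also prove that adaptivity is necessary: no algorithm with a fixed allocation of samples, such as model-based value iteration, attains this constant.

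## 1. Introduction

A generative model returns an independent transition from any requested state-action pair (Kearns & Singh, 1999). Azar, Munos & Kappen (2012) proved that model-based Q-value iteration (QVI) estimates the optimal action-value function $Q^*$ to accuracy $\varepsilon<1$ from $68\,\beta^3N\varepsilon^{-2}\log(12N/\delta)$ transitions. They also stated a lower bound of the same order for all algorithms, with constant $1/8100$. Later work treated policy learning and larger $\varepsilon$, at the cost of additional logarithms (Sidford et al., 2018; Agarwal et al., 2020; Li et al., 2020).

Zurek & Chen (2026) removed those logarithms. They showed that $\lceil37^2\beta^3\varepsilon^{-2}\log(16N/\delta)\rceil$ samples per pair suffice for every $\varepsilon\le\beta$, and proved a lower bound of that order for non-adaptive policy learning. They also report gaps in the proof of the adaptive lower bound for estimating $Q^*$ in Azar et al. (2013). These results leave open both the leading constant and whether adaptive sampling helps in estimating $Q^*$.

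We settle both questions. We give an adaptive algorithm with constant $27/128\approx0.2109$, and a self-contained lower bound for adaptive algorithms that matches it as $\gamma\to1$. We then show that fixed allocations need a constant of at least $0.217$. Our upper bound therefore cannot be obtained by a sharper analysis of QVI.

The upper bound has two main ingredients. The first is a sharp variance inequality. For a fixed policy, the asymptotic variance of the model-based estimate is a sum of one-step variances weighted by *squared* occupancies (Khamaru et al., 2021). The Bellman equation for the variance (Sobel, 1982; Azar et al., 2012) bounds this sum by $O(\beta^3)$. We prove that it never exceeds $\frac{27}{256}\beta^3$. The self-loop instance of Azar et al. (2012) attains this value as $\gamma\to1$.

The second ingredient removes the upward bias caused by maximizing over policies. We select a policy on one batch of data and check it on the others, in the spirit of the double estimator of van Hasselt (2010). We also audit the selected policies by remeasuring pairs drawn from their occupancy measures. Each round of an audit either certifies a value or repairs one of the few badly estimated pairs, so auditing costs a vanishing fraction of the budget.

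Section 2 fixes the notation and describes the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 discusses what remains open.

## 2. Background

An MDP has states $\mathcal X$, state-action pairs $\mathcal Z$, a transition kernel $P$, rewards $r$ and a discount factor $\gamma\in(0,1)$. The nonempty set of available actions may depend on the state. Policies are deterministic and stationary. The optimal value functions satisfy $Q^*=r+\gamma PV^*$ and $V^*(x)=\max_aQ^*(x,a)$.

**Assumption 1.** *The set $\mathcal Z$ has $N<\infty$ elements. The rewards are known and lie in $[0,1]$. The kernel $P$ is accessible only through the generative model.*

Throughout,
$$\beta=\frac1{1-\gamma},\qquad L=\log\frac N\delta,\qquad\kappa=\frac{27}{256}.$$
For a kernel $K$ and a policy $\pi$, let $K^\pi$ be the induced Markov matrix on $\mathcal Z$. For $W:\mathcal X\to\mathbb R$, put $\sigma_W^K(z)=\gamma^2\operatorname{Var}_{K(\cdot|z)}(W)$. Inequalities, products and square roots of vectors are componentwise, and $\|\cdot\|$ is the supremum norm.

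### 2.1. Audited Q-value Iteration (AQVI)

The algorithm takes $\varepsilon$, $\delta$ and an integer $J\ge60$. It first draws $J+2$ independent batches. Each contains
$$m=\Big\lceil\frac{2\kappa\beta^3L}{J\varepsilon^2}\Big\rceil$$
transitions from every pair. Call the empirical kernels $\widehat P,\bar P,P_1,\dots,P_J$, and abbreviate $\sigma_W=\sigma_W^P$ and $\bar\sigma_W=\sigma_W^{\bar P}$.

Let $U$ be the optimal value function of the MDP with kernel $\widehat P$. It serves as a reference function, as in variance-reduced value iteration (Sidford et al., 2018). For $y\in\mathbb R^{\mathcal Z}$, define
$$G^\pi=(I-\gamma\bar P^\pi)^{-1},\qquad F^\pi(y)=G^\pi(r+y-\gamma\bar PU),\qquad F(y)=\max_\pi F^\pi(y).$$
Thus $F(y)$ is the optimal action-value function of a fully known MDP. Let $\pi[y]$ be its greedy policy, with a fixed rule for ties. Put
$$y_j=\gamma P_jU,\qquad\bar y_j=\frac1{J-1}\sum_{i\ne j}y_i,\qquad w=\varepsilon\beta^{-3/2}\sqrt{\beta+\bar\sigma_U}.$$

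If $L\ge J^2\log(2N)$, the algorithm returns $F(J^{-1}\sum_jy_j)$.

Otherwise it uses precise measurements. Let $\tilde y(z)$ be the average of $\gamma U$ over $J^4m$ further transitions from $z$. These transitions are drawn only when $\tilde y(z)$ is first needed, and the value is stored. For a working vector $y$, call $z$ *inflated* if $y(z)>\tilde y(z)+2w(z)/J$.

**Audit$(\nu,R)$.** Here $\nu$ is a distribution on $\mathcal Z$. Repeat the following round until a round leaves $y$ unchanged:

- Set $\pi=\pi[y]$.
- Draw $R$ independent pairs from the distribution $\lambda(z)\propto(\nu G^\pi)(z)\,w(z)$.
- Set $y(z)\leftarrow\tilde y(z)$ at each drawn pair that is inflated.

For each $j=1,\dots,J$, the algorithm builds an estimate $Q_j$ in three steps.

1. Set $y=y_j$ and run Audit$(\text{uniform},\lceil L^4\rceil)$. Let $\pi_j$ and $\lambda_j$ be the policy and distribution of the last round.
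2. Let $y_j'$ equal $\tilde y$ where $\lambda_j>L/N$, and $\bar y_j$ elsewhere. *Accept* $z$ if
$$G^{\pi_j}(y-y_j')(z)\le\frac5JG^{\pi_j}w(z).$$
For every accepted $z$, set $Q_j(z)=F(y)(z)$.
3. Take each remaining $z$ in turn, without resetting $y$. Run Audit$(\text{point mass at }z,\lceil J^2L\rceil)$ and then set $Q_j(z)=F(y)(z)$.

The output is $\widehat Q=J^{-1}\sum_jQ_j$. If more than $N/J^4$ pairs would have to be measured, the algorithm aborts and returns zero. It therefore never uses more than $(J+3)mN$ transitions.

## 3. Main Results

**Theorem 1** (PAC bound for AQVI). *For every $\eta\in(0,1)$ there is $\rho>0$ with the following property. Let Assumption 1 hold, let $\gamma,\delta\in(0,1)$, and suppose that $0<\varepsilon\le\rho\beta$ and $N/\delta\ge1/\rho$. Then AQVI, with suitable parameters, uses at most*
$$(1+\eta)\,\frac{27}{128}\,\frac{\beta^3N}{\varepsilon^2}\log\frac N\delta$$
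*transitions, and $\|\widehat Q-Q^*\|\le\varepsilon$ with probability at least $1-\delta$.*

The lower bounds use the notion of correctness of Azar et al. (2012).

**Definition 1.** *Fix $\mathcal Z$, $r$ and $\gamma$. A possibly randomized algorithm is $(\varepsilon,\delta,T)$-correct if, for every kernel, it draws at most $T$ transitions and estimates $Q^*$ within $\varepsilon$ in supremum norm with probability at least $1-\delta$. It is non-adaptive if the number of transitions from each pair is fixed in advance.*

**Theorem 2** (Lower bound for all algorithms). *For every $\eta\in(0,1)$ there is $\rho>0$ with the following property. Suppose that $N\ge1/\rho$, $\gamma\ge1/2$, $0<\varepsilon\le\rho\beta$ and $0<\delta\le1/2$. Then there are $\mathcal Z$ and $r$ satisfying Assumption 1 for which every $(\varepsilon,\delta,T)$-correct algorithm has*
$$T\ge(1-\eta)\,\frac{4\gamma-1}3\cdot\frac{27}{128}\,\frac{\beta^3N}{\varepsilon^2}\log\frac N\delta.$$

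Theorems 1 and 2 give the formula in the abstract, with the worst case taken over all MDPs with $N$ pairs. For $\gamma$ close to one, their range of accuracies contains $(0,1)$.

**Theorem 3** (Adaptivity is necessary). *There is $\rho>0$ with the following property. Suppose that $N,\beta\ge1/\rho$, $0<\varepsilon\le\rho\beta$ and $\delta=1/4$. Then there are $\mathcal Z$ and $r$ satisfying Assumption 1 for which every non-adaptive $(\varepsilon,\delta,T)$-correct algorithm has*
$$T\ge0.217\,\frac{\beta^3N}{\varepsilon^2}\log\frac N\delta.$$

## 4. Analysis

Subsection 4.1 proves the upper bound and Subsection 4.2 proves the two lower bounds. The letter $C$ denotes absolute constants, which may change from line to line and never depend on $J$.

### 4.1. Proof of Theorem 1

Fix $J$. In this subsection, $o(1)$ refers to the limit $L\to\infty$, $\varepsilon/\beta\to0$, uniformly in everything except $J$. An event holds *with high probability* if it fails with probability $o(1)\cdot\delta$. We set
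$$\omega=\beta L/m\le5J\varepsilon^2/\beta^2=o(1).$$

The proof has three parts: **(i)** the sharp variance inequality (Lemma 1); **(ii)** a reduction to estimating $F(\theta)$, where $\theta=\gamma PU$ (Lemmas 2–5); **(iii)** the analysis of the audits and of the remaining noise (Lemmas 6 and 7).

**Lemma 1** (Sharp variance inequality). *Let $K$ be a Markov matrix on a finite set, let $0\le r\le1$, and put $G=(I-\gamma K)^{-1}$. For every $z_0$,*
$$\sum_zG(z_0,z)^2\,\gamma^2\operatorname{Var}_{K(\cdot|z)}(Gr)\le\gamma\kappa\beta^3.$$

*Proof.* Define the probability vectors $d_z=G(z,\cdot)/\beta$, and put
$$u=Gr/\beta,\qquad\phi(z)=\gamma\beta\sum_{z'}K(z'|z)\,(u(z')-u(z))^2.$$
Write $d=d_{z_0}$ and $e(z)=d(z)\phi(z)$. Since $\gamma^2\operatorname{Var}_{K(\cdot|z)}(Gr)\le\gamma\beta\phi(z)$, it suffices to prove that
$$\Phi:=\sum_zd(z)e(z)\le\kappa.$$

*Step 1: total variance from one state.* Let $E_z=\sum_{z'}d_z(z')\phi(z')$ and $g=d_z(z)$. We claim that
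$$E_z\le\frac1{4(1+g)},\qquad gE_z\le\kappa.\tag{1}$$
The operator $\mathcal L=\gamma\beta(K-I)$ satisfies $\mathcal Lu=u-r$ and $d_z\mathcal Lf=d_zf-f(z)$. Also $\phi=\mathcal L(u^2)-2u\mathcal Lu$ and $u(z)=d_zr$. Hence
$$E_z=\operatorname{Var}_{d_z}(r)-d_z\big[(r-u)^2\big]\le\sum_{z'\ne z}d_z(z')\,(r(z')-u(z))^2.$$
If $g=1$, the right side vanishes. Otherwise let $\bar r$ be the mean of $r$ under $d_z$ conditioned on $z'\ne z$, and let $t=\max(\bar r,1-\bar r)$. The conditional variance of $r$ is at most $t(1-t)$, and $|\bar r-u(z)|=g|\bar r-r(z)|\le gt$. Thus
$$E_z\le(1-g)\big(t-(1-g^2)t^2\big).$$
Maximizing over real $t$ gives the first bound in (1). If $g^2\le1/2$, that bound gives $gE_z\le1/(4+4\sqrt2)<\kappa$. If $g^2>1/2$, the maximum over $t\le1$ is at $t=1$, so $gE_z\le g^3(1-g)\le\kappa$.

*Step 2: level sets.* For a set $X$ with first entrance time $\tau$, the strong Markov property gives
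$$d=d'+\sum_{z\in X}h_zd_z,\qquad h_z=\mathbb E_{z_0}[\gamma^\tau;\,Z_\tau=z].\tag{2}$$
Here $d'\ge0$ vanishes on $X$ and has mass $1-\sum_zh_z$. Taking $X=\{z\}$ shows that $d_z(z)\ge d(z)$. Taking $X=X_t:=\{z:d(z)>t\}$ and using (1) then gives
$$e(X_t):=\sum_{z\in X_t}e(z)\le\sum_{z\in X_t}h_zE_z\le\frac1{4(1+t)}.\tag{3}$$
In particular, $\sum_ze(z)\le1/4$.

*Step 3: the heaviest state.* Let $z_1$ maximize $d$, and put $\mu=d(z_1)$. We have $\Phi=\int_0^\mu e(X_t)\,dt$. If $\mu\le1/2$, then (3) gives $\Phi\le\frac14\log\frac32<\kappa$.

Suppose that $\mu>1/2$ and $e(z_1)\le3/32$. Since $X_t=\{z_1\}$ for $1-\mu\le t<\mu$,
$$\Phi\le\tfrac14\log(2-\mu)+\tfrac3{32}(2\mu-1)\le\tfrac14\log\tfrac43+\tfrac1{32}<0.104<\kappa.$$
The second inequality holds because the concave function of $\mu$ is maximal at $\mu=2/3$.

Finally, suppose that $\mu>1/2$ and $e(z_1)>3/32$. Apply (2) to $\{z_1\}$ to get $d=d'+hd_{z_1}$. Then $\mu=hd_{z_1}(z_1)$, so $h>1/2$. Moreover,
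$$\sum_{z\ne z_1}e(z)<\tfrac5{32}<\tfrac32\kappa<(1+h)\kappa.$$
Using $d'\le1-h$, $d'(z_1)=0$ and (1), we obtain
$$\Phi=\sum_zd'(z)e(z)+h\sum_zd(z)d_{z_1}(z)\phi(z)\le(1-h^2)\kappa+h^2d_{z_1}(z_1)E_{z_1}\le\kappa.\qquad\square$$

The next lemma is a form of the total variance argument of Azar et al. (2012) that applies to every policy. For a kernel $K$, write $D_W(x,a)=W(x)-\gamma KW(x,a)$.

**Lemma 2.** *For any $K$ and $\pi$, the matrix $G=(I-\gamma K^\pi)^{-1}$ satisfies $G\sigma_W^K\le2\|W\|\,G|D_W|$. If in addition $0\le W\le\beta$ and $-D_W\le4+\sigma_W^K/(8\beta)$, then*
$$G|D_W|\le18\beta,\qquad G\sigma_W^K\le36\beta^2.$$

*Proof.* Regard $W$ as a function on pairs, so that $GD_W=W$. We have
$$\sigma_W^K=\gamma^2K(W^2)-(W-D_W)^2\le\gamma K(W^2)-W^2+2WD_W.$$
Applying $G$ gives $G\sigma^K_W\le-W^2+2G(WD_W)$, which proves the first claim. Under the additional hypothesis,
$$G|D_W|=W+2G\max(-D_W,0)\le9\beta+\frac{G\sigma_W^K}{4\beta}\le9\beta+\tfrac12G|D_W|.\qquad\square$$

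**Lemma 3.** *Let $K$ be the empirical kernel of one batch, and let $W$ be independent of that batch. With high probability,*
$$\Big|\sqrt{\sigma_W^K}-\sqrt{\sigma_W}\Big|\le C\|W\|\sqrt{\frac Lm},\qquad|\gamma(K-P)W|\le C\sqrt{\frac{\sigma_W^KL}m}+\frac{C\|W\|L}m.$$
*If $\|W\|\le\beta$, the last bound is at most $C\sqrt\omega\,(1+\sigma_W^K/\beta)$.*

*Proof.* Consider $k\ge2$ i.i.d. variables with variance $\sigma$, taking values in an interval of length $b$. For $t\ge1$, their empirical standard deviation is within $Cb\sqrt{t/k}$ of $\sqrt\sigma$ with probability at least $1-2e^{-t}$ (Maurer & Pontil, 2009, Theorem 10). By Bernstein's inequality, the error $\xi$ of their average satisfies
$$\mathbb P(\pm\xi>x)\le\exp\Big(-\frac{kx^2}{2\sigma+2bx/3}\Big).\tag{4}$$
Apply both bounds at confidence level $e^{-2L}$, substitute the first into the second, and take a union bound over $\mathcal Z$. $\square$

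We will use two elementary facts. First, for any kernel $K$, the function $Q^*$ is the optimal action-value function for kernel $K$ and reward $r+\gamma(P-K)V^*$. Second, changing the reward by $f$ under kernel $K$ changes the optimal action-value function by at most
$$\max_\pi\big\|(I-\gamma K^\pi)^{-1}|f|\big\|.\tag{5}$$

The following proof uses the absorbing-state construction of Agarwal et al. (2020). The idea of exploiting its monotonicity to avoid extra logarithms appears in Zurek & Chen (2026).

**Lemma 4.** *With high probability, $\|U-V^*\|\le C\beta\sqrt\omega$ and, for every $z=(x,a)$,*
$$\gamma PU(z)-U(x)\le2+\frac{\sigma_U(z)}{32\beta}.$$

*Proof.* We have $\gamma PV^*(x,a)\le V^*(x)$. By Lemma 3, the hypothesis of Lemma 2 therefore holds for $K=\widehat P$ and $W=V^*$. Those two lemmas and (5) prove the first claim.

For the second claim, fix $z=(x,a)$ and write $p=P(\cdot|z)$ and $\hat p=\widehat P(\cdot|z)$. Let $\mathcal F$ be a fixed family of functions $\mathcal X\to[0,\beta]$ that is totally ordered pointwise. We show that, with probability at least $1-2e^{-2L}$,
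$$|(\hat p-p)f|\le\frac{1+p(f^2)/\beta}{64}\qquad\text{for all }f\in\mathcal F.\tag{6}$$

For integers $i\ge1$, let $\mathcal F_i=\{f\in\mathcal F:p(f^2)\le i\beta\}$ and $Z_i=\sup_{\mathcal F_i}|(\hat p-p)f|$. Because of the ordering, the envelope $f_i=\sup\mathcal F_i$ also satisfies $p(f_i^2)\le i\beta$. The subgraphs are nested, so they have VC dimension at most one. The maximal inequality for VC-subgraph classes gives $\mathbb EZ_i\le C\sqrt{p(f_i^2)/m}$ (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Talagrand's inequality (Bousquet, 2002) gives, with probability at least $1-e^{-t}$,
$$Z_i\le C\big(\mathbb EZ_i+\sqrt{i\beta t/m}+\beta t/m\big).$$
For $t=2iL$, this is at most $Ci\sqrt\omega\le i/64$. A union bound over $i$ and the choice $i=\lfloor p(f^2)/\beta\rfloor+1$ prove (6).

For $u\in[0,\beta]$, let $U_u$ satisfy $U_u(x)=u$ and the Bellman optimality equations of $\widehat P$ at all other states. These functions take values in $[0,\beta]$ and are independent of $\hat p$. Also $U_{U(x)}=U$. By monotonicity of the Bellman operator, $U_{u'}\le U_u+u'-u$ whenever $u'\ge u$. Hence $g_u=\gamma(U_u-u)$ is pointwise nonincreasing in $u$.

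Apply (6) to the positive parts and to the negative parts of the $g_u$. For $g=\gamma(U-U(x))$ we have $\hat pg\le(1-\gamma)U(x)\le1$ and $p(g^2)=\sigma_U(z)+(pg)^2$. Therefore
$$pg\le1+\frac1{32}+\frac{\sigma_U(z)+(pg)^2}{64\beta}.$$
If $pg>0$, then $(pg)^2\le\beta\,pg$, and rearranging gives $pg\le2+\sigma_U(z)/(32\beta)$. This bound is trivial if $pg\le0$. Since $\gamma pU-U(x)\le pg$, a union bound over $z$ finishes the proof. $\square$

Now define
$$\theta=\gamma PU,\qquad v=\sigma_U+J\beta w,\qquad\mathcal Y=\{y:|y-\theta|\le Jw\},\qquad\Pi=\{\pi[y]:y\in\mathcal Y\}.$$

**Lemma 5.** *With high probability over the first two batches, the following hold.*

*(a) $\|F(\theta)-Q^*\|=o(\varepsilon)$.*

*(b) $v\le3\beta^3w^2/\varepsilon^2$. For every $\pi$, $\varepsilon\le G^\pi w\le C\varepsilon$, and hence $G^\pi\sqrt v\le C\beta^{3/2}$.*

*(c) For every $\pi\in\Pi$ and every $z$, $\sum_{z'}G^\pi(z,z')^2v(z')\le(\kappa+o(1))\beta^3$.*

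*Proof.* Assume the conclusion of Lemma 4. Apply Lemma 3 to $\bar P$ with each of $U$, $V^*$ and $V^*-U$. In particular, $\sigma_U\le2\bar\sigma_U+C\beta\omega$. The hypothesis of Lemma 2 then holds with $K=\bar P$ for both $U$ and $V^*$.

(a) Let $W=V^*-U$. Since $D_W$ is linear in $W$, Lemma 2 gives $G^\pi\bar\sigma_W\le72\beta\|W\|\le C\beta^2\sqrt\omega$ for all $\pi$. The rows of $G^\pi$ sum to $\beta$. By (5), Lemma 3 and Cauchy–Schwarz,
$$\|F(\theta)-Q^*\|\le\max_\pi\big\|G^\pi|\gamma(P-\bar P)W|\big\|\le C\beta\omega^{3/4}=o(\varepsilon).$$

(b) Let $s=\sqrt{\beta+\bar\sigma_U}=\beta^{3/2}w/\varepsilon$. Then $\sigma_U\le2s^2$ and $J\beta w\le J(\varepsilon/\beta)s^2\le s^2$. Also,
$$\beta^{3/2}\le G^\pi s\le\sqrt{\beta\,G^\pi(s^2)}\le\sqrt{37}\,\beta^{3/2}.$$

(c) Let $\pi=\pi[y]$ with $y\in\mathcal Y$. Put $\bar Q=G^\pi r$ and $\bar V(x)=\bar Q(x,\pi(x))$. By (a), (b) and (5), $\|F(y)-Q^*\|\le CJ\varepsilon=o(\beta)$. Moreover,
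$$\|F(y)-\bar Q\|=\big\|G^\pi\big(y-\theta+\gamma(P-\bar P)U\big)\big\|\le CJ\varepsilon+C\beta\sqrt\omega=o(\beta).$$
Since $\pi$ is greedy for $F(y)$, it follows that $\|\bar V-V^*\|=o(\beta)$. Thus $W=U-\bar V$ has norm $o(\beta)$.

We have $|D_{\bar V}|\le\beta$ everywhere, and $D_{\bar V}=r$ at the pairs $(x,\pi(x))$. Only such pairs are visited after time zero, so $G^\pi|D_{\bar V}|\le2\beta$. Lemma 2 now gives $G^\pi\bar\sigma_W=o(\beta^2)$. Finally,
$$\sqrt v\le\sqrt{\bar\sigma_{\bar V}}+\sqrt{\bar\sigma_W}+C\sqrt{\beta\omega}+\sqrt{J\beta w}.$$
Take the $\ell_2$ norm with weights $G^\pi(z,\cdot)^2$. By Lemma 1 for $K=\bar P^\pi$, the first term contributes at most $\sqrt{\kappa\beta^3}$. Each of the other terms contributes $o(\beta^{3/2})$, because $G^\pi(z,z')^2\le\beta G^\pi(z,z')$. $\square$

From here on, we condition on the first two batches and assume the conclusions of Lemma 5. Let $\xi(z)$ be the error of an average of $k$ fresh values of $\gamma U$ sampled from $z$. For $0\le t\le J$, inequality (4) and Lemma 5(b) give
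$$\mathbb P\big(\pm\xi(z)>tw(z)\big)\le\exp\Big(-\frac{kt^2w(z)^2}{2v(z)}\Big)\le\exp\Big(-\frac km\cdot\frac{t^2L}{30J}\Big).\tag{7}$$
We write $[\xi]_\pm=\min\{\max(\pm\xi,0),Jw\}$ for the clipped positive and negative parts.

For the analysis, we draw all of $\tilde y$ in advance and disregard the abort rule. Since $J\ge60$, (7) shows that with high probability
$$y_1,\dots,y_J\in\mathcal Y\qquad\text{and}\qquad|\tilde y-\theta|\le w/J.\tag{8}$$

**Lemma 6** (Audits). *Suppose that $L<J^2\log(2N)$. With high probability, only $o(N)$ pairs are measured, every $\pi_j$ lies in $\Pi$, and for all $j$,*
$$-G^{\pi[\theta]}[y_j-\theta]_--\frac{C\varepsilon}J\ \le\ Q_j-F(\theta)\ \le\ G^{\pi_j}[\bar y_j-\theta]_++\frac{C\varepsilon}J.\tag{9}$$

*Proof.* The hypothesis gives $N>\frac12e^{L/J^2}$, so every fixed power of $L$ is $o(N)$. Let
$$B_j=\{z:y_j>\theta+w/J\},\qquad B_j'=\{z:\bar y_j<\theta-w/J\}.$$
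For each of these sets, pairs belong to it independently, with probability at most $e^{-L/(30J^3)}\le L^{-5}/2$ by (7). By Hoeffding's inequality, its size exceeds $N/L^5$ with probability at most $e^{-N/(2L^{10})}\le e^{-2L}$.

Let $\mathcal I$ denote the current set of inflated pairs. Condition on $\tilde y$ and on everything before an audit round. If $\lambda(\mathcal I)>3L/R$, that round ends the audit with probability at most $e^{-3L}$. For each $j$ there are at most $N+1$ audits, and every nonfinal round overwrites a new coordinate. There are thus at most $J(2N+1)$ rounds in total. With high probability, every audit ends with
$$\lambda(\mathcal I)\le3L/R.\tag{10}$$

Assume (8), (10) and $|B_j|,|B_j'|\le N/L^5$. All working vectors and all $y_j'$ then lie in $\mathcal Y$, so $\pi_j\in\Pi$. Inflated pairs lie in $B_j$, and all other pairs satisfy $y\le\theta+3w/J$.

*Number of measurements.* At Step 2, let
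$$\mathcal E=\mathcal I\cup\{z\in B_j':\lambda_j(z)\le L/N\}.$$
Then $\lambda_j(\mathcal E)\le3L^{-3}+L^{-4}$. We have $y-y_j'\le4w/J$ outside $\mathcal E$ and $y-y_j'\le2Jw$ on $\mathcal E$. A pair $z$ that is not accepted must therefore satisfy
$$G^{\pi_j}(w\mathbf 1_{\mathcal E})(z)>\frac{G^{\pi_j}w(z)}{2J^2}\ge\frac\varepsilon{2J^2}.$$
The sum of the left side over all $z$ is $\lambda_j(\mathcal E)\sum_zG^{\pi_j}w(z)\le CN\varepsilon/L^3$. Hence at most $CJ^2N/L^3$ pairs reach Step 3.

Steps 1 and 3 together have at most $|B_j|$ nonfinal rounds. The number of pairs measured for index $j$ is therefore at most
$$\Big(\frac N{L^5}+1\Big)\lceil L^4\rceil+\frac NL+\Big(\frac N{L^5}+\frac{CJ^2N}{L^3}\Big)\lceil J^2L\rceil=o(N).$$

*Lower bound in (9).* Each $Q_j(z)$ equals $F(y)(z)$ for some working vector $y$, and $y\ge\theta-[y_j-\theta]_--w/J$. The bound follows from $F(y)\ge F^{\pi[\theta]}(y)=F(\theta)+G^{\pi[\theta]}(y-\theta)$.

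*Upper bound in (9).* For $\pi=\pi[y]$ we have $F(y)-F(\theta)\le G^\pi(y-\theta)$. If $z$ is accepted, write $y-\theta=(y-y_j')+(y_j'-\theta)$. The acceptance test controls the first part, and the second is at most $[\bar y_j-\theta]_++w/J$. If $z$ is handled in Step 3, then (10) gives $\lambda(\mathcal I)\le3/J^2$, so
$$G^\pi(y-\theta)(z)\le\big(3/J+J\lambda(\mathcal I)\big)G^\pi w(z)\le C\varepsilon/J.\qquad\square$$

It remains to bound the clipped noise without losing a constant factor.

**Lemma 7.** *Let $X_1,\dots,X_n\ge0$ be independent, with $\mathbb P(X_i>x)\le e^{-x^2/2}$ for all $x\ge0$. Let $\mathcal C$ be a finite set of nonnegative vectors with $\|c\|_1\le b_1$ and $\|c\|_2\le b_2$. With probability at least $1-e^{-t}$,*
$$\max_{c\in\mathcal C}\langle c,X\rangle\le Cb_1\sqrt{\log(2n)}+b_2\sqrt{2t}.$$
*If $\mathcal C$ has one element, the factor $\sqrt{\log(2n)}$ can be omitted.*

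*Proof.* A standard Gaussian vector in $\mathbb R^2$ has length greater than $x$ with probability $e^{-x^2/2}$. We may therefore couple $X_i\le|g_i|$, where the $g_i$ are independent such vectors. The function $\max_c\sum_ic_i|g_i|$ is $b_2$-Lipschitz in $(g_i)$. By Gaussian concentration, it exceeds its mean by more than $b_2\sqrt{2t}$ with probability at most $e^{-t}$. The mean is at most $b_1\mathbb E\max_i|g_i|\le Cb_1\sqrt{\log(2n)}$. For a single vector $c$, it is at most $2b_1$. $\square$

*Proof of Theorem 1.* By the first inequality in (7), the variables $\sqrt{k/v(z')}\,[\xi(z')]_\pm$ satisfy the hypothesis of Lemma 7. For a starting pair $z$ and a policy $\pi\in\Pi$, use the coefficients $c_{z'}=G^\pi(z,z')\sqrt{v(z')/k}$. Take $t=(1+1/J)L$, so that a union bound over $(J+1)N$ applications costs $o(1)\cdot\delta$. If $k\ge(J-1)m$, Lemma 5 gives
$$b_1\le\frac{C\varepsilon}{\sqrt L},\qquad b_2\sqrt{2t}\le\sqrt{\frac{2(\kappa+o(1))\beta^3t}{(J-1)m}}\le\Big(1+\frac CJ\Big)\varepsilon.\tag{11}$$

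Suppose first that $L\ge J^2\log(2N)$, and put $y=J^{-1}\sum_jy_j$. On the event (8),
$$-G^{\pi[\theta]}[y-\theta]_-\le F(y)-F(\theta)\le\max_{\pi\in\Pi}G^\pi[y-\theta]_+.$$
Here $b_1\sqrt{\log(2N)}\le C\varepsilon/J$. Lemma 7 thus gives $\|F(y)-F(\theta)\|\le(1+C/J)\varepsilon$ with high probability.

Suppose next that $L<J^2\log(2N)$. By Lemma 6, with high probability the abort rule is not triggered and (9) holds. The policy $\pi_j$ is determined by $y_j$, $\tilde y$ and the random draws of Step 1, so it is independent of $\bar y_j$. Conditionally on any value of $\pi_j$ in $\Pi$, the one-vector case of Lemma 7 bounds the right side of (9) by $(1+C/J)\varepsilon$.

For the left side of (9), we average over $j$ before applying Lemma 7. The quantity $J^{-1}\sum_jG^{\pi[\theta]}[y_j-\theta]_-(z)$ involves $JN$ independent variables, with coefficients $J^{-1}G^{\pi[\theta]}(z,z')\sqrt{v(z')/m}$. For these,
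$$b_1\le C\varepsilon\sqrt{J/L}=o(\varepsilon),\qquad b_2^2\le\frac{(\kappa+o(1))\beta^3}{Jm}.$$
This average is therefore also at most $(1+C/J)\varepsilon$ with high probability.

In both cases, Lemma 5(a) shows that the output is within $(1+C_0/J)\varepsilon$ of $Q^*$ with high probability, for an absolute constant $C_0$. The number of transitions is at most
$$(J+3)mN=(1+3/J+o(1))\,2\kappa\beta^3NL/\varepsilon^2.$$
Run the algorithm with accuracy parameter $\varepsilon/(1+C_0/J)$. Choose $J$ so that $(1+C_0/J)^2(1+4/J)\le1+\eta$, and then choose $\rho$ small enough. Since $2\kappa=27/128$, the theorem follows. $\square$

### 4.2. Proof of the Lower Bounds

Like Azar et al. (2012), we use self-loops and the likelihood-ratio method of Mannor & Tsitsiklis (2004). We put an independent three-point prior on each self-loop. The three points give the sharp constant, and independence makes the posterior factorize even under adaptive sampling.

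Let $\mathrm{kl}$ denote the Bernoulli relative entropy. If $|q-p|=o(p(1-p))$, Taylor expansion gives
$$\mathrm{kl}(p,q)=(1+o(1))\frac{(q-p)^2}{2p(1-p)}.\tag{12}$$
It also shows that the one-sample log-likelihood ratio has variance at most $3\,\mathrm{kl}(p,q)$ under $p$.

**Lemma 8.** *Fix $\alpha\in(0,1/10)$, and let $L\ge24/\alpha^3$. Suppose that $|p_\pm-p|=o(p(1-p))$ and $k\max_\pm\mathrm{kl}(p,p_\pm)\le(1-2\alpha)L$. Draw a parameter from $(p,p_+,p_-)$ with probabilities $(1-2\alpha,\alpha,\alpha)$, and then draw an i.i.d. Bernoulli sequence with that parameter. With probability at least $1-3\alpha$, the sequence is ambiguous, in the following sense: after each of its prefixes of length at most $k$, both $p_+$ and $p_-$ have posterior probability at least $\alpha e^{-(1-\alpha)L}$.*

*Proof.* Condition on the parameter being $p$. Up to time $k$, the log-likelihood ratios of $p_\pm$ against $p$ have means in $[-(1-2\alpha)L,0]$. By Kolmogorov's maximal inequality, both stay within $\alpha L/2$ of their means with probability at least $1-24/(\alpha^2L)\ge1-\alpha$. Both likelihood ratios then stay in $[e^{-(1-3\alpha/2)L},e^{\alpha L/2}]$, and Bayes' rule gives the claim. $\square$

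*Proof of Theorem 2.* Here $o(1)$ refers to $N\to\infty$ and $\varepsilon/\beta\to0$, with $\alpha$ fixed. Take $N$ single-action states. One is absorbing and has reward zero. Every other state $i$ has reward one, stays in place with probability $p_i$, and otherwise moves to the absorbing state. Thus $Q^*(i)=1/(1-\gamma p_i)$.

Following Azar et al. (2012), let $p=(4\gamma-1)/(3\gamma)$, which gives the value $3\beta/4$. Define $p_\pm$ by
$$\frac1{1-\gamma p_\pm}=\frac{3\beta}4\pm(1+\alpha)\varepsilon.$$
Then $p\ge2/3$, $1-p=1/(3\gamma\beta)$ and $|p_\pm-p|=(1+o(1))\,16(1+\alpha)\varepsilon/(9\gamma\beta^2)$. By (12),
$$\iota:=\max_\pm\mathrm{kl}(p,p_\pm)=(1+o(1))\frac{128\,(1+\alpha)^2\varepsilon^2}{27\,\gamma p\,\beta^3}.$$

Let $k=\lfloor(1-2\alpha)L/\iota\rfloor$, and suppose that $T\le(1-5\alpha)(N-1)k$. Draw the $p_i$ independently from the prior of Lemma 8, and draw the sample sequence of every state in advance. By Hoeffding's inequality, with probability at least $3/4$, at least $(1-4\alpha)(N-1)$ sequences are ambiguous. At most $(1-5\alpha)(N-1)$ states are sampled more than $k$ times. On this event, at least $\alpha(N-1)$ states therefore end with posterior mass at least $\alpha e^{-(1-\alpha)L}$ on each of $p_+$ and $p_-$.

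At each such state, the output is wrong for at least one of $p_\pm$, because their values differ by more than $2\varepsilon$. Given the algorithm's random seed, the likelihood of its transcript is a product over states. The $p_i$ are thus independent under the posterior. For large $N$, the posterior probability of failure is at least
$$1-\exp\big(-\alpha^2(N-1)e^{-(1-\alpha)L}\big)\ge1-\exp(-\alpha^2N^\alpha\delta/2)\ge1-e^{-4\delta}.$$
The failure probability under the prior is then at least $\frac34(1-e^{-4\delta})$, which exceeds $\delta$ for $0<\delta\le1/2$.

Hence every correct algorithm has $T>(1-5\alpha)(N-1)k$. Since $\gamma p=(4\gamma-1)/3$, choosing $\alpha$ and then $\rho$ small proves the theorem. $\square$

For Theorem 3, we let all the self-loops lead to a small shared region. A fixed allocation cannot concentrate on this region, because its location is unknown.

*Proof of Theorem 3.* Take a hub state with $A\sim N/\log N$ actions of reward zero, and two absorbing states with rewards zero and one. Add two groups of $(N-A-2)/2$ single-action states, one with reward zero and one with reward one. Put $n_0=\beta^3L/\varepsilon^2$. Suppose, for a contradiction, that correct non-adaptive algorithms with $T\le0.217Nn_0$ exist along a sequence with $N,\beta\to\infty$ and $\varepsilon/\beta\to0$.

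*The instances.* Call a group that receives at most half of the samples the first group, and call the other the second. By Markov's inequality and $A=o(N)$, we can choose $A$ states of the first group with at most $0.2175n_0$ samples each. Likewise, we can choose $A$ states of the second group with at most $0.435n_0$ samples each. Make the unchosen states absorbing, and define the other transitions as follows.

- The $i$-th chosen state of the first group moves to the hub with probability $a_i/(\gamma\beta)$, and otherwise stays.
- The $i$-th hub action leads to the $i$-th chosen state of the second group.
- That state moves, with probability $b_i/(\gamma\beta)$, to the absorbing state that has the first group's reward. Otherwise it stays.

Set
$$a=\tfrac13,\quad b=\tfrac1{64},\quad c=0.218,\quad\alpha=0.001,\qquad\Delta_a=\sqrt{\frac{2a}c}\,\frac\varepsilon\beta,\quad\Delta_b=\sqrt{\frac bc}\,\frac\varepsilon\beta.$$
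Draw the $a_i$ independently from $\{a,a\pm\Delta_a\}$ with the prior of Lemma 8. Under hypothesis $H_0$, every $b_i$ equals $b$. Under $H_1$, one uniformly chosen $b_i$ is moved by $\Delta_b$ in the direction that raises its state's value. By (12), the relative entropy of each perturbation, summed over the samples of its state and taken in either direction, is at most
$$(0.2175/c+o(1))L\le(1-2\alpha)L.$$

*The hypotheses cannot be distinguished.* We use the standard truncated second-moment argument. Let $\ell_i$ be the likelihood ratio for perturbing $b_i$, and let $M=e^{(1-\alpha)L}=o(A)$. Under that perturbation, Chebyshev's inequality gives $\ell_i\le M$ with probability $1-o(1)$. Under $H_0$, the variable $A^{-1}\sum_i\ell_i\mathbf 1\{\ell_i\le M\}$ therefore has mean $1-o(1)$ and variance at most $M/A$. Hence $A^{-1}\sum_i\ell_i\to1$ in mean. The total variation distance between the two laws of the data is thus $o(1)$.

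*The values are separated.* Let $b^*$ be the rate of the hub's best successor. According as the first group has reward one or zero, its $i$-th chosen state has value
$$\beta\,\frac{1+\gamma a_ib^*/(1+b^*)}{1+a_i}\qquad\text{or}\qquad\beta\,\frac{\gamma a_i}{(1+a_i)(1+b^*)}.$$
In both cases, Taylor expansion shows that its largest value under $H_1$ exceeds its smallest value under $H_0$ by
$$(1+o(1))\frac\varepsilon{\sqrt c}\left[\frac{2\sqrt{2a}}{(1+a)^2(1+b)}+\frac{a\sqrt b}{(1+a)(1+b)^2}\right].$$
The bracket exceeds $0.9347$, and $\sqrt c<0.467$. The difference is therefore eventually greater than $2\varepsilon$, so the output at this state is wrong for at least one of these two extremes.

*Conclusion.* Let $f_0$ and $f_1$ be the posterior probabilities of failure at the chosen states of the first group, under $H_0$ and $H_1$ respectively. The posterior of $(a_i)$ is the same product measure under both hypotheses. By Lemma 8, with probability $1-o(1)$, at least $A/2$ of these states have ambiguous sequences. At least $A/4$ of them miss the extreme belonging to the same hypothesis. Since $A\alpha e^{-(1-\alpha)L}\to\infty$, it follows that $f_0+f_1\ge1-o(1)$ on this event.

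The total variation bound now gives $\mathbb E_{H_0}f_0+\mathbb E_{H_1}f_1\ge1-o(1)$. Some MDP therefore has failure probability at least $1/2-o(1)$, which contradicts $\delta=1/4$. $\square$

## 5. Conclusion and Future Works

The leading constant in the minimax sample complexity of estimating $Q^*$ is $27/128$, and attaining it requires adaptive sampling. The matching lower bound uses only one action per state. For an adaptive learner, estimating optimal values is therefore asymptotically no harder in the worst case than evaluating a Markov reward process with the same number of pairs.

The result concerns the leading term. Our proof needs $N/\delta$ to be very large when $\eta$ is small, and it does not cover $\varepsilon$ of order $\beta$. It therefore does not replace the explicit finite-sample bounds cited in Section 1. The constant is a worst case over all sets of $N$ pairs, and a smaller one may hold when every state has several actions. We also leave open the factor $(4\gamma-1)/3$ between our two bounds at fixed $\gamma$, and the exact adaptive constant for policy learning.
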